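# Risk-Averse Trajectory Optimization under Control-Affine Noise with a Discretization-Independent Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sample average approximation plans against $M$ simulated trajectories. When the control acts on the noise, the optimizer can fit the simulated Brownian increments. If these increments are fixed in advance, $M$ must then grow linearly with the number $S$ of time steps. We remove this obstruction by rotating the Gaussian samples in a control-dependent way that costs $O(S)$ operations and preserves the law of each simulated trajectory.

We consider open-loop controls, Lipschitz costs and constraints, and bounded coefficients that are Lipschitz in state and control and ½-Hölder in time. For control-affine, possibly degenerate noise, we prove that the sampling error is $M^{-1/2}$ up to a power of $\log(MS)$, uniformly over all measurable controls. Hence, for any $\theta>0$ and up to logarithms, $\alpha^{-1-\theta}\epsilon^{-2}$ samples approximate within $\epsilon$ a continuous-time problem with a trajectory-wise average-value-at-risk constraint at level $\alpha$. This is nearly the number needed to evaluate a single control. A logarithmic loss is unavoidable for couplings that are independent of the uncertain parameters. Weaker bounds hold for unbounded coefficients and non-affine noise.

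## I. Introduction

A Monte Carlo planner simulates $M$ trajectories of an uncertain system and optimizes one control against all of them. Lew, Bonalli and Pavone [1] showed that this sample average approximation (SAA) copes with nonlinear dynamics, non-convex obstacles and a risk constraint over the whole horizon. Their requirements for such a method include

- uncertainty that depends on the state and the control, such as actuator noise that grows with the commanded thrust,
- guarantees that do not depend on the time discretization.

These two requirements conflict. The guarantees in [1] concern a fixed finite-dimensional control space, and the prescribed sample size grows at least linearly with the number $S$ of control steps. When the control acts on the noise, this growth is necessary (Example 1). On a grid of $S\approx\epsilon^{-2}$ steps, which makes the Euler error roughly $\epsilon$, the standard SAA can need of order $\epsilon^{-4}$ samples for accuracy $\epsilon$.

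The cause is that all controls are tested on the same Brownian paths. The planning problem, however, prescribes only the law of the trajectory under each control. The joint law across controls can be designed.

**Contributions:** We design this joint law so that both requirements are met.

- First, we construct a control-dependent orthogonal transformation of the samples. For control-affine noise and stepwise-constant controls, it changes only the Brownian increments in the program of [1], and it preserves their law.
- Second, for bounded Lipschitz systems with control-affine noise, we prove the Monte Carlo rate up to logarithms, uniformly over all measurable open-loop controls (Theorem 1). The dependence of $M$ on $S$ drops from linear to polylogarithmic, and the continuous-time problem needs nearly $\alpha^{-1}\epsilon^{-2}$ samples (Corollary 1). No convexity, ellipticity, differentiability or regularization of the control is used.
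- Finally, we treat unbounded coefficients and non-affine noise through an approximating model (Corollary 2). The sample size stays nearly optimal if the noise is smooth in the control, and is polynomial if it is only Lipschitz. We also show that no coupling independent of the uncertain parameters removes all logarithms (Theorem 2).

*Table I: Scope of finite-sample and limit theorems for sampled optimal control.*

| | optimizes over $M$ whole paths | control acts on Brownian noise | trajectory-wise risk constraint | sample size independent of the grid |
|---|:-:|:-:|:-:|:-:|
| [1] | • | • | • | |
| [3], [4], [5] | • | | | • |
| [7] | | • | | • |
| **This work** | • | • | • | • |

## II. Related work

The analysis in [1] rests on [2] and needs a finite-dimensional control space. Monte Carlo rates and limit theorems over infinite-dimensional control spaces are known for control-affine ordinary differential equations with random parameters [3], [4], [5]. The SAA for optimizing a drift is studied in [6]. In these works the control does not multiply a Brownian motion.

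The closest recent result is due to Javeed and Milz [7]. They sample each stage of a Bellman recursion, which is solved exactly over the state space. Ordinary sampling gives an error of order $\sqrt{S/M}$, and centering each batch gives $O(S^{-1/4}+M^{-1/2})$. Their estimator averages over all $M^S$ combinations of stage samples. For a planner with $M$ whole paths, centering does not suffice (Example 1). Related failures are overlearning [8] and the degeneracy of pathwise control problems with controlled diffusion [9].

Orthogonal transformations of Gaussian inputs are used in quasi-Monte Carlo integration to reduce the effective dimension of one integrand [10], [11]. The choice of a coupling between compared systems is studied in [12]. Our transformation is a Brownian bridge construction in a basis of the multiwavelet type of [13], adapted to the control. To our knowledge, its use to make an SAA uniform over controls is new.

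The proof borrows four ideas: telescoping along a flow on a net of initial points [14], [15], greedy time partitions [16], Maurey's random sparsification [17], and chaining with adaptive truncation [18].

## III. Risk functions

For $\alpha\in(0,1]$, the average value-at-risk of a random variable $X$ is
$$\mathrm{AV@R}_\alpha(X)=\inf_{t\in\mathbb R}\Big(t+\frac1\alpha\,\mathbb E(X-t)_+\Big).$$
The case $\alpha=1$ is the expectation. For $\alpha<1$, the constraint $\mathrm{AV@R}_\alpha(X)\le0$ implies $\mathbb P(X>0)\le\alpha$. Moreover, $\mathrm{AV@R}_\alpha(X)$ is the supremum of $\mathbb E[wX]$ over weights $0\le w\le1/\alpha$ of mean one [19]. Hölder's inequality therefore gives, for $p\ge1$,
$$|\mathrm{AV@R}_\alpha(X)-\mathrm{AV@R}_\alpha(X')|\le\alpha^{-1/p}\|X-X'\|_p. \tag{1}$$
We write $Pf$ for an expectation, $P_Mf$ for the average over $M$ independent samples, and $\mathrm{AV@R}^M_\alpha$ for the risk under $P_M$.

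## IV. Problem formulation

After rescaling, the horizon is $[0,1]$ and the control set $U\subset[-1,1]^m$ is compact. Let $\mathcal U$ be the set of **all** Borel maps $u:[0,1]\to U$. Let $W$ be an $n$-dimensional Brownian motion and $\xi$ an independent random parameter with any distribution. The state $x_u$ solves
$$dx(t)=b(t,x(t),u(t),\xi)\,dt+\sigma(t,x(t),u(t),\xi)\,dW_t,\qquad x(0)=0.$$
A random initial state can be appended to $\xi$ and subtracted from $x$. A running cost can be appended to the state. The problem of [1] then reads
$$\textbf{OCP}:\quad\inf_{u\in\mathcal U}\ \mathbb E\,\varphi(x_u(1),\xi)\quad\text{s.t.}\quad\mathrm{AV@R}_\alpha\Big(\sup_{t}G(x_u(t),\xi)\Big)\le0,\quad\mathbb E\,H(x_u(1),\xi)=0 .$$

**Example 1 (increments fixed in advance).** Let $dx=u\,dW$ with $U=[-1,1]$ and $S$ control steps, so that $x_u^i(1)=\sum_ku_k\Delta W^i_k$.

With cost $x(1)$, the true optimal value is $0$. With independent samples, the sampled optimal value is $-\sum_k|P_M\Delta W_k|$, whose mean is $-\sqrt{2S/(\pi M)}$ (compare [7, Example 1.1]).

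Now let the $\Delta W_k^i$ be arbitrary, for instance antithetic, recentered or quasi-random. An extreme point of the polytope $\{u\in[-1,1]^S: x^i_u(1)=0\text{ for all } i\}$ has at least $S-M$ coordinates equal to $\pm1$. If $S\ge2M$, its true terminal variance is at least $1/2$. The sampled risk of $|x_u(1)|$ is then $0$, while the true risk exceeds $1/2$ at every level $\alpha$.

## V. Sample average approximation with rotated samples

Suppose that the diffusion depends on the control through $r$ features $g=(g_1,\dots,g_r)$:
$$\sigma(t,x,u,\xi)=\sum_{a=1}^rg_a(u)\,\sigma_a(t,x,\xi). \tag{2}$$
Control-affine noise is the case $g(u)=(1,u)$. For $Y\in\mathbb R^{r\times n}$ with rows $Y_a$, put $\sigma(t,x,\xi)[Y]=\sum_a\sigma_a(t,x,\xi)Y_a^\top$.

Let $S=2^J$, $h=1/S$ and $t_k=kh$. Let $\mathcal D_j$ be the half-open dyadic intervals of length $2^{-j}$, and let $I',I''$ denote the two halves of $I$. Given $u\in\mathcal U$, define
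$$A_I=\int_Ig(u(t))g(u(t))^\top dt,\qquad D_I=(A_I+h|I|\,\mathrm{Id})^{1/2},\qquad Q_I=(D_{I'}^{-2}+D_{I''}^{-2})^{-1/2},$$
$$R_I=\begin{bmatrix}D_{I'}D_I^{-1}&D_{I'}^{-1}Q_I\\ D_{I''}D_I^{-1}&-D_{I''}^{-1}Q_I\end{bmatrix}.$$
Since $D_I^2=D_{I'}^2+D_{I''}^2$, multiplying out gives $R_I^\top R_I=\mathrm{Id}$.

One sample consists of $\xi$ and $S$ independent standard Gaussian $r\times n$ matrices: $Z_*$, and $Z_I$ for $I\in\mathcal D_0\cup\dots\cup\mathcal D_{J-1}$. We rotate these matrices from the root of the tree to its leaves:
$$\zeta_{[0,1)}=Z_*,\qquad\begin{bmatrix}\zeta_{I'}\\ \zeta_{I''}\end{bmatrix}=R_I\begin{bmatrix}\zeta_I\\ Z_I\end{bmatrix},\qquad Y_I=A_I^{1/2}\zeta_I. \tag{3}$$
The simulated trajectory starts at $0$. With $I_k=[t_k,t_{k+1})$, it is constant on each $I_k$ and satisfies
$$\hat x_u(t_{k+1})=\hat x_u(t_k)+\int_{I_k}b(t_k,\hat x_u(t_k),u(t),\xi)\,dt+\sigma(t_k,\hat x_u(t_k),\xi)[Y_{I_k}]. \tag{4}$$

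The construction has two properties.

*The law is exact.* For fixed $u$ and $j\le J$, the matrices $(\zeta_I)_{I\in\mathcal D_j}$ are independent and standard Gaussian, because each $R_I$ is orthogonal. Thus $(Y_I)_{I\in\mathcal D_j}$ has the law of $(\int_Ig(u)\,dW^\top)_{I\in\mathcal D_j}$. So $\hat x_u$ has the law of the Euler scheme that freezes time and state on each step.

*Coarse noise depends on few statistics of the control.* The matrices $(Y_I)_{I\in\mathcal D_j}$ depend on $u$ through $O(r^22^j)$ numbers, however fast $u$ oscillates. They are also nearly additive. Indeed, $D_{I'}\zeta_{I'}+D_{I''}\zeta_{I''}=D_I\zeta_I$ and $\|D_I-A_I^{1/2}\|_{\rm op}\le\sqrt{h|I|}$, so
$$Y_I-Y_{I'}-Y_{I''}\ \text{ is a linear function of }(\zeta_{I'},\zeta_{I''})\text{ of norm at most }3|I|. \tag{5}$$

With $M$ independent samples and a padding $\epsilon>0$, the sampled problem is
$$\textbf{SOCP}_M:\quad\inf_{u\in\mathcal U}\ P_M\varphi(\hat x_u(1),\xi)\quad\text{s.t.}\quad\mathrm{AV@R}^M_\alpha\Big(\max_kG(\hat x_u(t_k),\xi)\Big)\le-\epsilon,\quad|P_MH(\hat x_u(1),\xi)|_\infty\le\epsilon .$$

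## VI. Theoretical analysis

We write $|\cdot|$ for Euclidean and Frobenius norms and $\|\cdot\|$ for the supremum norm of a path. All functions are Borel, and $K,B\ge1$.

**(A1)** Uniformly in $\xi$ and $u,v\in U$,
$$|b(t,x,u,\xi)-b(s,y,v,\xi)|\le K(|t-s|^{1/2}+|x-y|+|u-v|),$$
$$|\sigma(t,x,u,\xi)-\sigma(s,y,u,\xi)|\le K(|t-s|^{1/2}+|x-y|).$$

**(A2)** The functions $\varphi$, $G$ and the components of $H$ are $1$-Lipschitz in $x$, and bounded by $1$ at $x=0$.

**(A3)** The diffusion has the form (2), and $|b|,|g_a|,|\sigma_a|\le B$.

The constant in (A2) is a normalization. Assumption (A3) is not made in [1], and Corollary 2 relaxes it. The finite-dimensionality of the control space assumed in [1] is dropped.

Call $F$ a *Lipschitz functional* if $|F(y,\xi)-F(y',\xi)|\le\|y-y'\|$ for all bounded paths $y,y'$, and $|F(0,\xi)|\le1$. The cost and constraints of OCP are of this form. We omit $\xi$ from now on.

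**Theorem 1 (Uniform finite-sample bound).** *Assume (A1) and (A3), and let $\theta\in(0,1)$. There are an absolute constant $c$ and a constant $C=C(n,m,K,\theta)$ with the following property. Let $F$ be a Lipschitz functional, $S=2^J$, $\alpha\in[1/M,1]$, $\beta\in(0,1)$ and $\Lambda=r+B+\log(MS/\beta)$. On an event of probability at least $1-\beta$,*
$$\sup_{u\in\mathcal U}\Big|\mathrm{AV@R}^M_\alpha(F(\hat x_u))-\mathrm{AV@R}_\alpha(F(\hat x_u))\Big|\le\frac{C\Lambda^c\alpha^{-\theta}}{\sqrt{\alpha M}}, \tag{6}$$
$$\sup_{u\in\mathcal U}\Big|\mathrm{AV@R}^M_\alpha(F(\hat x_u))-\mathrm{AV@R}_\alpha(F(x_u))\Big|\le C\Lambda^c\alpha^{-\theta}\Big(\frac1{\sqrt{\alpha M}}+\frac1{\sqrt S}\Big). \tag{7}$$

An error of order $(\alpha M)^{-1/2}$ already occurs for a single control, for example when $F$ is a Bernoulli variable of mean $\alpha/2$.

All proofs are in the appendix. The idea is that resolution $2^{-j}$ involves about $2^j$ statistics of the control and moves the trajectory by about $2^{-j/2}$, so each resolution contributes $M^{-1/2}$. The difficulty is that the optimizer sees the noise and may destabilize individual trajectories, which makes Itô estimates unavailable for its control. We show that each trajectory is close to a perturbed orbit of every coarser scheme. For all controls at once, only about $2^j$ samples need a large perturbation at resolution $2^{-j}$.

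**Corollary 1 (Discretization-independent guarantee).** *Assume (A1)–(A3), and let $\alpha,\beta,\epsilon,\theta\in(0,1)$. Let*
$$M\ge C\,\alpha^{-1-\theta}\epsilon^{-2}\Big(r+B+\log\frac1{\alpha\epsilon\beta}\Big)^{c},$$
*where $c$ is absolute and $C$ depends on $n,m,K,\theta$ and the dimension of $H$. Let $S$ be the power of two in $[\alpha M,2\alpha M)$. With probability at least $1-\beta$:*

1. *Every feasible point of $\mathbf{SOCP}_M$ satisfies the continuous-time risk constraint of OCP, and $|\mathbb EH(x_u(1))|_\infty\le2\epsilon$.*
2. *Every control that is feasible for OCP with risk at most $-2\epsilon$ is feasible for $\mathbf{SOCP}_M$.*
3. *The sampled and true costs of every control differ by at most $\epsilon$.*

Thus a minimizer of $\mathbf{SOCP}_M$ costs at most $2\epsilon$ more than any control in item 2. Item 1 also covers local solutions and feasible iterates. The controls may be parameterized on any grid, however fine.

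**Corollary 2 (Unbounded coefficients and non-affine noise).** *Assume (A1), (A2), $U=[-1,1]^m$, and $|b|,|\sigma|\le K$ at $x=0$. One can build $\mathbf{SOCP}_M$ from an explicit approximating model so that items 1–3 hold for the original OCP, with probability at least $1-\beta$, in each of these cases:*

- *$\sigma$ is $K$-Lipschitz in $u$, and $M\ge C(\alpha\epsilon^2)^{-cm}\log^c(2/\beta)$.*
- *$\sigma$ is $C^\infty$ in $u$, each $u$-derivative is bounded by a constant times $1+|x|$, and $M\ge C(\alpha\epsilon^2)^{-1-\theta}\log^c(2/\beta)$. Here $C$ also depends on finitely many of these constants.*

**Theorem 2 (A logarithm is necessary).** *For each $S=2^J\ge2$ there is a scalar system satisfying (A1) and (A3), with $g(u)=u$ and absolute constants $K,B$, for which the following holds. Let $(\Delta W^u)_{u\in U^S}$ be any family of $\mathcal N(0,h\,\mathrm{Id}_S)$ vectors on one probability space, independent of $\xi$. Let $\tilde x_u$ be the Euler scheme driven by $\Delta W^u$. Then, for an absolute $c_0>0$,*
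$$\liminf_{M\to\infty}\sqrt M\;\mathbb E\max_{u\in U^S}|(P_M-P)\tilde x_u(1)|\ge c_0\sqrt{\log S}.$$

This system uses the ½-Hölder time dependence allowed by (A1).

## VII. Numerical resolution

Let $g(u)=(1,u)$ and let $u$ equal $u_k$ on $I_k$. Then (4) is the Euler–Maruyama scheme of [1] with increments
$$\Delta W_k^u=\sqrt h\;\zeta_{I_k}^\top\,g(u_k)/|g(u_k)| .$$
For each $u$, these are independent $\mathcal N(0,h\,\mathrm{Id})$ vectors. They are real-analytic in $(u_0,\dots,u_{S-1})$, since every $D_I$ is positive definite. The slack-variable reformulation of the risk constraint in [1] therefore still gives a smooth program for smooth data.

The matrices $R_I$ cost $O(r^3S)$ operations per control and are shared by all samples. Applying them costs $O(r^2nS)$ per sample.

There are two drawbacks. Each increment depends on later controls, so Jacobians are denser. Also, $D_I$ can have condition number of order $\sqrt S$. We report no experiments.

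## VIII. Conclusion

For bounded Lipschitz systems with control-affine noise, rotating the samples makes planning over all measurable controls nearly as cheap, in samples, as evaluating one control. Three limitations remain. The exponent $c$ and the constant $C$ are large and not optimized. For noise that is only Lipschitz in the control, the bound is independent of the grid but probably not sharp. Finally, the results concern the sample size, and the sampled program is still non-convex.

## Appendix

### A. Schemes, defects and calm windows

Fix $p\ge4$, to be chosen at the end in terms of $\theta$. We write $X\lesssim Y$ if $X\le C\Lambda^cY$, where $C=C(n,m,K,p)$ and $c$ is absolute. The letters $\kappa,\kappa_1,\dots$ denote deterministic numbers with $1\le\kappa\lesssim1$, and $\kappa$ may change between uses. Put
$$\delta=\frac1{MS},\qquad\rho_j=2^{-j/2},\qquad h_j=2^{-(j\wedge J)},\qquad\|X\|_{\psi_2}=\inf\{s:\mathbb Ee^{|X|^2/s^2}\le2\}.$$

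**Bounded noise.** Let $\mathcal E$ be the event that all Gaussian entries of one sample are at most $C\sqrt\Lambda$ in absolute value. For suitable $C$, $\mathbb P(\mathcal E^c)\le\beta/(4M)$. By (3), $|\zeta_{I'}|^2+|\zeta_{I''}|^2=|\zeta_I|^2+|Z_I|^2$. So there is $\Gamma\lesssim1$ such that, on $\mathcal E$, $|\zeta_I|\le\Gamma$ for all $I$ and all controls. Put $\tilde Y_I=Y_I\mathbf 1\{|\zeta_I|\le\Gamma\}$. This variable is symmetric and equals $Y_I$ on $\mathcal E$.

**Schemes.** For two controls $(w,v)$ and any $j\ge0$, the *level-$j$ scheme* consists of the maps
$$T_I(y)=y+\int_Ib(t,y,v(s))\,ds+\sigma(t,y)[\tilde Y_I(w)],\qquad I=[t,t+h_j)\in\mathcal D_{j\wedge J}.$$
Given $\xi$, these maps are independent. Each moves a point by $\lesssim\sqrt{h_j}$. Let $T_{s,t}$ be their composition between grid times $s\le t$. The *orbit* is $t\mapsto T_{0,t}(0)$.

By the definition of $A_I$, the linear map $\zeta\mapsto(\sigma(t,y)-\sigma(t',y'))[A_I^{1/2}\zeta]$ has squared Hilbert–Schmidt norm
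$$\int_I|\sigma(t,y,w(s))-\sigma(t',y',w(s))|^2ds\le K^2|I|\,(|t-t'|^{1/2}+|y-y'|)^2. \tag{8}$$
Hence $T_I(y)-T_I(y')-(y-y')$ is a drift term of norm at most $Kh_j|y-y'|$ plus a centered term. The centered term is bounded by $K\Gamma\sqrt{h_j}|y-y'|$, and its $L^q$ norm is at most $C_q\sqrt{h_j}|y-y'|$. The Burkholder and Gronwall inequalities give, for $q\ge2$ and conditionally on $\xi$,
$$\Big\|\max_{t\ge s}|T_{s,t}(y)-T_{s,t}(y')|\Big\|_q\le C_q|y-y'|, \tag{9}$$
where $C_q$ depends only on $q,n,K$.

All maps $T_I$ have Lipschitz constant $\lesssim1$. Let $j_0\ge1$ be the least integer with $K2^{-j_0}+K\Gamma\rho_{j_0}\le1/\Lambda$. Then $2^{j_0}\lesssim1$, and $T_I$ is $(1+1/\Lambda)$-Lipschitz whenever $|I|\le2^{-j_0}$.

**Defects.** A *path* is a sequence $(y_t)$ on the grid with $y_0=0$, viewed as a step function. Its *defect* is $\sum_{I=[t,t')}|y_{t'}-T_I(y_t)|$.

Starting from $\hat x_u$ on $\mathcal E$, we will apply Lemma 2 at most $C\Lambda$ times. Each application restarts a scheme from rounded points of the previous path, so it increases the supremum norm by $\lesssim\sqrt S$. We can therefore fix now a cube $\mathbb K$, centered at $0$ and of side $\lesssim\sqrt S$, that contains all these paths.

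Let $\mathbb L=\delta\mathbb Z^n\cap\mathbb K$, so that $\log|\mathbb L|\lesssim1$. Rounding is always toward zero. Rounding a path in $\mathbb K$ to $\mathbb L$ changes its defect by $\lesssim S\delta=1/M$.

**Calm windows.** A window $[s,t]$ with grid endpoints is *calm* if
$$|T_{a',t'}(y')-T_{a,t'}(y)|\le(1+1/\Lambda)\,|y'-T_I(y)|$$
for all steps $I=[a,a')\subset[s,t]$, grid times $t'\in[a',t]$ and $y,y'\in\mathbb L$. A single step is always calm. On a calm window, telescoping shows that every $\mathbb L$-valued path satisfies, at all grid times $t'\in[s,t]$,
$$|y_{t'}-T_{s,t'}(y_s)|\le(1+1/\Lambda)\times(\text{defect of $y$ on }[s,t]). \tag{10}$$

We use the following form of Azuma's inequality. Let $(e_k)$ be adapted in $\mathbb R^n$ and let $\eta>0$. Suppose that, while $|e_k-e_0|\le\eta$, the next increment has conditional mean of norm at most $\kappa h_j\eta$ and conditional $\psi_2$ norm at most $\kappa\sqrt{h_j}\,\eta$. Then
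$$\mathbb P\Big(\max_{kh_j\le\tau}|e_k-e_0|>\eta\Big)\le4n\,e^{-1/(C\kappa^2\tau)}. \tag{11}$$
To see this, stop at the first exit. If $\tau\le1/(2\kappa)$, the drift contributes at most $\eta/2$, and the exponential maximal inequality applies to each coordinate of the martingale part. For larger $\tau$ the bound is trivial.

Apply (11) with $e_0=y'-T_I(y)$ and $\eta=|e_0|/\Lambda$. A union bound over at most $S|\mathbb L|^2$ triples $(I,y,y')$ gives
$$\mathbb P\big([s,s+\tau]\text{ is not calm}\mid\xi\big)\le e^{\kappa-1/(\kappa\tau)}. \tag{12}$$

### B. Stability under anticipating perturbations

**Lemma 1.** *Fix a level-$l$ scheme with $2^l\le M$ and a number $V\lesssim\rho_l$. There are an event $\mathcal G$ with $\mathbb P(\mathcal G^c)\le1/M$ and a random variable $\Delta$ with $\|\Delta\|_p\lesssim\rho_l$ such that, on $\mathcal G$, every path in $\mathbb K$ of defect at most $V$ is within $\Delta$ of the orbit $x$.*

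*Proof.* By (12), we can choose deterministic grid times $0=s_0<\dots<s_\nu=1$ with $\nu\lesssim1$ such that all windows $[s_i,s_{i+1}]$ are calm with probability at least $1-1/M$. If the steps are longer than the window length required by (12), we use single steps. Let $\mathcal G$ be this event.

Let $\mathbb L'=\delta\lceil\rho_l/\delta\rceil\mathbb Z^n$, whose spacing lies in $[\rho_l,2\rho_l]$. Round the path to $\mathbb L'$ at the times $s_i$ and to $\mathbb L$ elsewhere. It moves by at most $2\sqrt n\rho_l$, and the rounded path $y$ has defect $\lesssim\rho_l$. By (10), there is a deterministic $V'$ with $\rho_l\le V'\lesssim\rho_l$ such that $|y_t-T_{s_k,t}(y_{s_k})|\le V'$ for $t\in[s_k,s_{k+1}]$. For such $t$,
$$|y_t-x_t|\le V'+\sum_{i=1}^k|T_{s_i,t}(y_{s_i})-T_{s_{i-1},t}(y_{s_{i-1}})|. \tag{13}$$

For an integer $a\ge2$, let $\mathcal B_a$ be the event that some $i$ and some $z,z'\in\mathbb L'$ satisfy
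$$|z-x_{s_{i-1}}|\le aV',\qquad|z'-T_{s_{i-1},s_i}(z)|\le V',\qquad\max_{t\ge s_i}|T_{s_i,t}(z')-T_{s_{i-1},t}(z)|>\frac{aV'}{2\nu}.$$
On $\mathcal G\setminus\mathcal B_a$, induction on $k$ in (13) gives $\|y-x\|\le aV'$.

Put $\kappa=\nu V'/\rho_l$. For each $i$, at most $Ca^n\kappa^{2n}$ pairs satisfy the first two conditions, and these pairs are known at time $s_i$. Conditioning at $s_i$ and using (9) with $q=3n+p$,
$$\mathbb P(\mathcal B_a)\le C\nu a^n\kappa^{2n}(\nu/a)^q\le C(\kappa^3/a)^{2n+p}.$$
Let $a_*$ be the least $a$ for which $\mathcal B_a$ fails. Then $\mathbb P(a_*>a)\le\mathbb P(\mathcal B_a)$, so $\|a_*\|_p\le C\kappa^3$. Take $\Delta=a_*V'+2\sqrt n\rho_l$. ∎

### C. Passing to a coarser scheme

**Lemma 2.** *Let $j\ge j_0$, and let $(w,v)$ be controls with $v$ constant on each interval of $\mathcal D_{j+1}$. There are a deterministic control $\bar v$ and a random variable $N\ge1$ with the following properties.*

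- *The control $\bar v$ is constant on each interval of $\mathcal D_j$, and its values are among those of $v$.*
- *$\|N\|_{\psi_2}\lesssim1$.*
- *On $\mathcal E$, let $y$ be any path in $\mathbb K$, with defect $V$ for the level-$(j+1)$ scheme of $(w,v)$. Put $\bar V=(1+1/\Lambda)V+\rho_jN+\kappa/M$. Then some path $\bar y$ has defect at most $\bar V$ for the level-$j$ scheme of $(w,\bar v)$, and $\|y-\bar y\|\lesssim\bar V$.*

*Proof.* **One step.** On each interval of $\mathcal D_j$, let $\bar v$ take one of the two values of $v$, chosen by independent fair coins. We fix the coins at the end. Until then, all estimates are conditional on $\xi$.

Let $T$ be the fine scheme and $\bar T$ the coarse one. If $j<J$, replace $\tilde Y_I$ in $\bar T_I$ by $\tilde Y_{I'}+\tilde Y_{I''}+(Y_I-Y_{I'}-Y_{I''})$. This changes nothing on $\mathcal E$. By (5), the pairs $(T_{t,t+h_j},\bar T_I)$ are independent over the coarse steps $I=[t,t+h_j)$.

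For $|y-y'|\le\rho_j$, we claim that $D=(T_{t,t+h_j}(y)-y)-(\bar T_I(y')-y')$ satisfies
$$|\mathbb ED|\lesssim h_j\rho_j,\qquad\|D\|_{\psi_2}\lesssim\sqrt{h_j}\,\rho_j. \tag{14}$$
The fine scheme evaluates its coefficients at $(t,y)$. If $j<J$, it also evaluates them at time $t+h_j/2$ and at a point within $\lesssim\sqrt{h_j}=\rho_j$ of $y$. So $D$ is a sum of four terms.

1. Moving the arguments of $b$ to $(t,y')$ gives a term of norm $\lesssim h_j\rho_j$.
2. Moving the arguments of $\sigma$ to $(t,y')$ gives a centered term, of norm $\lesssim\sqrt{h_j}\rho_j$ by (8).
3. Replacing $v$ by $\bar v$ gives a sum of $2^jh_j$ independent centered terms, each of norm $\lesssim2^{-j}$.
4. If $j<J$, the mismatch (5) gives a centered Gaussian term of $\psi_2$ norm $\lesssim|I|=\sqrt{h_j}\rho_j$.

These bounds prove (14).

**Greedy partition.** Call a window $[s,t]$ with coarse endpoints *good* if it is calm for $T$ and
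$$|T_{s,t'}(y)-\bar T_{s,t'}(y)|\le\rho_j\quad\text{for all }y\in\mathbb L\text{ and all coarse times }t'\in[s,t].$$
By (14) and by (11) with $\eta=\rho_j$, the bound (12) also holds with "good" in place of "calm".

Let $s_0=0$, and let $s_{i+1}$ be the first coarse time $t$ for which $[s_i,t]$ is not good, or $\infty$ if there is none. These are stopping times. Let $\nu$ be the last index with $s_\nu<\infty$. Put $X_i=1/(s_{i+1}-s_i)$ for $i<\nu$ and $X_i=0$ otherwise.

Given the past at $s_i$, we have $\mathbb P(X_i\ge x)\le e^{\kappa-x/\kappa}$, and hence $\mathbb Ee^{X_i/(2\kappa)}\le e^{2\kappa}$. If $\nu\ge k$, the Cauchy–Schwarz inequality gives $X_0+\dots+X_{k-1}\ge k^2$. Therefore
$$\mathbb P(\nu\ge k)\le e^{2\kappa k-k^2/(2\kappa)},\qquad\text{so}\qquad\|\nu\|_{\psi_2}\lesssim1 .$$
Splitting off the last coarse step before each of $s_1,\dots,s_\nu$ partitions $[0,1]$ into at most $\nu+1$ good windows and $\nu$ single coarse steps.

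**Single steps.** Let $\Xi_I=\max_{y\in\mathbb L}|T_{t,t+h_j}(y)-\bar T_I(y)|$. Let $s\lesssim\sqrt{h_j}\rho_j$ be the $\psi_2$ bound in (14), and put $a=s\sqrt{\log(2S|\mathbb L|)}\lesssim\rho_j$. Then $\mathbb P(\Xi_I>a+x)\le S^{-1}e^{-x^2/s^2}$ for $x\ge0$.

The $1/h_j$ independent variables $(\Xi_I-a)_+$ thus have total mean at most $s$, and each has $\psi_2$ norm at most $Cs$. Their sum has $\psi_2$ norm at most $Cs/\sqrt{h_j}\lesssim\rho_j$. Define $N$ by
$$\rho_jN=(\nu+1)\rho_j+\nu a+\sum_I(\Xi_I-a)_+ .$$
Then $\mathbb Ee^{N^2/\kappa^2}\le2$ for some $\kappa$, where we now average over $\xi$, the noise and the coins. Fix an outcome of the coins for which this inequality still holds.

**The new path.** Round $y$ to $\mathbb L$. On each piece $[s,t)$ of the partition, put $\bar y_{t'}=\bar T_{s,t'}(y_s)$. Also put $\bar y_1=y_1$.

Inequality (10) holds on every piece. On good windows this is by calmness. A single coarse step is either one fine step or, if $j<J$, two fine steps with $(1+1/\Lambda)$-Lipschitz maps.

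The defect of $\bar y$ is the sum over pieces of
$$|y_t-\bar T_{s,t}(y_s)|\le|y_t-T_{s,t}(y_s)|+|T_{s,t}(y_s)-\bar T_{s,t}(y_s)|.$$
The first terms sum to at most $(1+1/\Lambda)V+\kappa/M$, and the second terms to at most $\rho_jN$. The same estimate bounds $|y-\bar y|$ at all coarse times. If $j<J$, the remaining fine times add an error of at most $\bar V$ plus one fine displacement, which is $\lesssim\rho_j\le\bar V$. ∎

### D. Proof of Theorem 1

We use Bernstein's inequality [20]: if $|d|\le\gamma$, then with probability at least $1-2e^{-x}$,
$$|(P_M-P)d|\le C\big(\sqrt{x\,Pd^2/M}+\gamma x/M\big). \tag{15}$$
We discard four events, each of probability at most $\beta/4$. The first is that some sample lies outside $\mathcal E$.

**Step 1: finitely many schemes at each level.** For a control $u$, list the entries of $R_I$ at depths less than $j\wedge J$ and of $A_I^{1/2}$ at depths at most $j\wedge J$. This is a vector of $O(r^22^j)$ numbers of size $\lesssim1$. Partition these vectors into cubes of side $\delta$, and choose one control from each occupied cube. Let $w_j(u)$ be the representative of $u$. Iterating (3) and using orthogonality, on $\mathcal E$ we have
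$$|Y_I(w_j(u))-Y_I(u)|\lesssim\delta\quad\text{at all depths up to }j\wedge J. \tag{16}$$

Let $U_0\subset U$ be a $\delta$-net with $|U_0|\le(C/\delta)^m$. Choose $j_1$ with $j_0\le j_1\le C\Lambda$ and $2^{j_1}\ge S|U_0|/\delta$. On each step $I_k$, move the values of $u$ to $U_0$. Then round the time spent at each value to a multiple of $2^{-j_1}$, keeping the total. This gives a $U_0$-valued control $v_{j_1}(u)$, constant on the intervals of $\mathcal D_{j_1}$. Its drift integral over each step differs from that of $u$ by $\lesssim h\delta$.

Define the *labels* $\lambda_j(u)=(w_j(u),v_j(u))$ downward from $j_1$ to $j_0$. Here $v_j(u)$ and $N_j(u)$ are the control and the variable that Lemma 2 gives for $\lambda_{j+1}(u)$. The logarithm of the number of level-$j$ labels is $\lesssim2^j$.

**Step 2: perturbed orbits at all levels.** On $\mathcal E$, the path $\hat x_u$ has defect $\lesssim1/M$ for the level-$j_1$ scheme of $\lambda_{j_1}(u)$. Apply Lemma 2 repeatedly. After each application, replace $w_{j+1}(u)$ by $w_j(u)$, which adds $\lesssim1/M$ to the defect by (16).

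The factors multiply to at most $(1+1/\Lambda)^{j_1}\le C$. So for $j_0\le l\le j_1$ we obtain a path $y^l$ with
$$\|\hat x_u-y^l\|+\big(\text{defect of $y^l$ for }\lambda_l(u)\big)\lesssim\frac1M+\sum_{l\le j<j_1}\rho_jN_j(u). \tag{17}$$

Let $\kappa_1$ bound all the norms $\|N_j(u)\|_{\psi_2}$, and put $N^+=N\mathbf 1\{N^2>2\kappa_1^2\log(2M)\}$. Then
$$\mathbb E\exp\big((N^+)^2/(2\kappa_1^2)\big)\le1+1/M .$$
In particular $P(N^+)^2\lesssim1/M$. Also, the product of these exponentials over the $M$ samples has mean at most $e$. By Markov's inequality and a union bound over labels, outside a second discarded event, $P_M(N_j^+(u))^2\lesssim2^j/M$ for all $j$ and $u$.

Put $X_u=\sum_{j_0\le j<j_1}\rho_jN_j^+(u)$. The Cauchy–Schwarz inequality gives
$$(P+P_M)X_u^2\lesssim1/M\quad\text{for all }u\in\mathcal U. \tag{18}$$
The right side of (17) is $\lesssim1/M+\rho_l+X_u$.

**Step 3: reduction to bounded $F$.** By (18), $X_u\lesssim1$ at every sample. The path $y^{j_0}$ has $\lesssim1$ steps, so (17) gives $\|\hat x_u\|\lesssim1$ at every sample and for every $u$. For fixed $u$, the variable $\|\hat x_u\|$ also has $\psi_2$ norm $\lesssim1$, since the coefficients are bounded.

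Hence clipping $F$ at a suitable level $\kappa_2$ changes no sampled value, and it changes the true risk by at most $1/M$. After dividing by $\kappa_2$, we may assume $|F|\le1$.

**Step 4: brackets.** Let $L=\lfloor\log_2(\alpha M)\rfloor$ and $\rho=\rho_L$. We may assume $L\ge1$, since otherwise (6) is now trivial. Put $f=F(\hat x_u)$.

For $j_0\le l\le L$, let $f_l$ be the value of $F$ on the orbit of $\lambda_l(u)$. By (17) and Lemma 1,
$$|f-f_l|\le\Delta_l\quad\text{on }\mathcal E\cap\mathcal G_l\cap\{X_u\le\rho_l\},$$
where $f_l,\Delta_l,\mathcal G_l$ depend on $u$ only through $\lambda_l(u)$. For $l<j_0$, put $f_l=0$ and $\Delta_l=1$, and let $\mathcal G_l$ be the sure event. In both cases $\|\Delta_l\|_p\le\kappa_3\rho_l$. Define
$$\gamma_l=\kappa_3\,\alpha^{-1/p}\sqrt{\alpha M}\;2^{-l},\qquad\Omega_l=\{|f-f_l|\le\Delta_l\le\gamma_l\}.$$

Markov's inequality gives $\mathbb P(\Delta_l>\gamma_l)\le\alpha\,(2^l/(\alpha M))^{p/2}\le2^l/M$. Apply (15) to the indicators of $\mathcal G_l^c\cup\{\Delta_l>\gamma_l\}$, with a union bound over labels. Apply Chebyshev's inequality and (18) to $\{X_u>\rho_l\}$. Outside a third discarded event,
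$$(P+P_M)(\Omega_l^c)\lesssim2^l/M\quad\text{for all }u\text{ and }0\le l\le L. \tag{19}$$

From now on, $\lesssim$ also hides absolute powers of $\alpha^{-1/p}$.

Replace $f$ by $f_L$ on $\Omega_L$. This changes $f$, and so both risks, by at most $\gamma_L\lesssim\rho$. Accordingly, set $\Delta_L=0$, add $\gamma_L$ to $\Delta_l$ for $0<l<L$, and then double every $\gamma_l$. Keep the sets $\Omega_l$ unchanged. We still have $|f-f_l|\le\Delta_l\le\gamma_l$ on $\Omega_l$, and $\|\Delta_l\|_p\lesssim\rho_l$. The event $\Omega_0$ is sure.

**Step 5: chaining.** Put $\Phi(t)=t+P(f-t)_+/\alpha$, and define $\Phi_M$ in the same way with $P_M$. Let $\mathrm{gap}(t)=\Phi(t)-\min\Phi$.

For $t\in M^{-1}\mathbb Z\cap[-1,1]$, let $e_l=(f_l-\Delta_l-t)_+$. Let $d_l$ be $e_{l+1}-e_l$ clipped to $[-2\gamma_l,2\gamma_l]$. Then $e_0=0$, and
$$0\le(f-t)_+-e_l\le2\Delta_l\quad\text{on }\Omega_l .$$
On $\Omega_0\cap\dots\cap\Omega_k$, none of $d_0,\dots,d_{k-1}$ is clipped, so they sum to $e_k$. The remaining terms sum to at most $4\gamma_k$ in absolute value. Considering the first $l$ for which $\Omega_l$ fails, we get
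$$\Big|(f-t)_+-\sum_{l<L}d_l\Big|\le12\sum_{l\le L}\gamma_l\mathbf 1_{\Omega_l^c}. \tag{20}$$
By (19), the right side has mean $\lesssim\alpha\rho$ under both $P$ and $P_M$.

To bound the variances, let $\pi=\min(1,(f-t)_+/\rho)$. Then
$$P\pi=\frac\alpha\rho\big(\Phi(t)-\Phi(t+\rho)+\rho\big)\le\alpha\Big(1+\frac{\mathrm{gap}(t)}\rho\Big).$$
On $\Omega_l\cap\Omega_{l+1}$,
$$|d_l|\le\min\big(2\Delta_l+2\Delta_{l+1},(f-t)_+\big)\le(2\Delta_l+2\Delta_{l+1}+\rho)\,\pi .$$
Hölder's inequality and (19) give
$$Pd_l^2\lesssim\rho_l^2(P\pi)^{1-2/p}+\gamma_l^2\,2^l/M\lesssim2^{-l}\alpha\big(1+\mathrm{gap}(t)/\rho\big).$$

The function $d_l$ is determined by $t$ and the labels at levels $l$ and $l+1$. So (15) holds for all these functions at once with $x\lesssim2^l$, outside a fourth discarded event. Summing over $l$ and using (20), we get for all $u$ and all grid values $t$
$$|\Phi_M(t)-\Phi(t)|\le\kappa\sqrt{\rho\,(\rho+\mathrm{gap}(t))}\le\mathrm{gap}(t)+(1+\kappa^2)\rho. \tag{21}$$

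Both $\Phi$ and $\Phi_M$ are $(1/\alpha)$-Lipschitz and attain their minimum in $[-1,1]$. Restricting $t$ to the grid therefore costs at most $1/(\alpha M)\le\rho$. Using (21) at all grid points gives $\min\Phi-\min\Phi_M\lesssim\rho$. Using it at a grid point with $\mathrm{gap}(t)\le\rho$ gives $\min\Phi_M-\min\Phi\lesssim\rho$.

The hidden factor is $C\Lambda^c\alpha^{-c'/p}$, with $c$ and $c'\ge1$ absolute. Choosing $p=\max(4,c'/\theta)$ proves (6).

**Step 6: continuous time.** For fixed $u$, couple the Euler scheme to $x_u$ through $W$. By the Burkholder–Davis–Gundy and Gronwall inequalities, the maximal error at grid times has $L^p$ norm $\lesssim S^{-1/2}$. Since the coefficients are bounded, the largest oscillation of $x_u$ within a step also has $L^p$ norm $\lesssim S^{-1/2}$. Both bounds are uniform in $u$. Together with (1) and (6), they give (7). ∎

### E. Proofs of the corollaries

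*Proof of Corollary 1.* Apply (7) with $\theta/2$ in place of $\theta$. Use level $\alpha$ for $\sup_tG$, use level $1$ for $\varphi$ and each component of $H$, and split $\beta$ among them.

Write $M=\mu\,\alpha^{-1-\theta}\epsilon^{-2}$ and $\Lambda_0=r+B+\log(1/(\alpha\epsilon\beta))$. Each error is at most $C\epsilon(\Lambda_0+\log\mu)^c\mu^{-1/2}$. This is at most $\epsilon$ once $\mu\ge C\Lambda_0^{2c}$. Items 1–3 follow. ∎

*Proof of Corollary 2.* Let $d\ge1$ be an integer. In $b$ and $\sigma$, replace $x$ by its projection onto the ball of radius $d$. Then apply the de la Vallée Poussin mean of order $d$ to the Chebyshev expansion of $\sigma$ in each control coordinate.

This linear operator has norm at most $3^m$ for the supremum norm. It reproduces polynomials of coordinate degree at most $d$, and its values have coordinate degree less than $2d$ [21]. With products of Chebyshev polynomials as features, the new model satisfies (A1) with constant $3^mK$, and (A3) with $r=(2d)^m$ and $B\le Cd$.

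By Jackson's theorem, the best approximation of coordinate degree $d$ has error $O(d^{-s})$ for a $C^s$ function, and $O(d^{-1})$ for a Lipschitz function. So the coefficients change by at most $Cd^{-s}(1+|x|^{s+1})$. Here $s=1$ in the first case, and $s$ is arbitrary in the second.

All moments of $\|x_u\|$ are bounded uniformly in $u$. By Gronwall's inequality, the supremum distance between the two solutions has $L^2$ norm at most $Cd^{-s}$. By (1), choosing $d=\lceil C(\alpha\epsilon^2)^{-1/(2s)}\rceil$ changes all true costs and constraint values by at most $\epsilon/2$.

Now repeat the proof of Corollary 1 with accuracy $\epsilon/2$ and $r+B\le C(\alpha\epsilon^2)^{-m/(2s)}$. In the second case, use $\theta/2$ in that proof and take $s$ to be a large multiple of $m/\theta$. ∎

### F. Proof of Theorem 2

Let $I$ range over $\mathcal D_0\cup\dots\cup\mathcal D_{J-1}$. Let $\chi_I$ be the tent function of height one on $I$, and let $\xi=(\xi_I)$ be independent fair signs. Take $U=\{1/2,1\}$, $b=0$ and
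$$\sigma(t,u,\xi)=u\sum_I\xi_I|I|^{1/2}\chi_I(t).$$
The sum is bounded by an absolute constant. Its increments are at most $\sum_j2^{-j/2}\min(2,2^{j+1}|t-s|)\le C|t-s|^{1/2}$. So (A1) and (A3) hold.

We have $\tilde x_u(1)=\sum_I\xi_IX_I(u)$, where $X_I(u)=|I|^{1/2}\sum_k\chi_I(t_k)u_k\Delta W^u_k$. Its $L^2$ norm is
$$s_I(u)=\Big(|I|\,h\sum_k\chi_I(t_k)^2u_k^2\Big)^{1/2}\le|I| .$$
Since $\xi$ is independent of the increments, for every coupling
$$\mathbb E(\tilde x_u(1)-\tilde x_v(1))^2=\sum_I\mathbb E(X_I(u)-X_I(v))^2\ge\sum_I(s_I(u)-s_I(v))^2 .$$

By the central limit theorem on the finite set $U^S$, the limit inferior in the theorem is at least the expected maximum of a centered Gaussian process whose mean-square increments are the left side. The Sudakov–Fernique inequality [20] states that decreasing the mean-square increments cannot increase this expected maximum. So the limit inferior is at least
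$$\mathbb E\max_u\sum_I\eta_Is_I(u),$$
where the $\eta_I$ are independent standard Gaussians.

Choose $u_k=1$ if $\sum_{I\ni t_k}\eta_I>0$, and $u_k=1/2$ otherwise. Fix $I$, and let $u^\pm$ be the controls obtained by replacing $\eta_I$ with $\pm|\eta_I|$. Then $u^+\ge u^-$, and
$$\mathbb E[\eta_Is_I(u)]=\tfrac12\mathbb E\big[|\eta_I|(s_I(u^+)-s_I(u^-))\big]\ge\tfrac3{16}\,h\sum_k\chi_I(t_k)^2\;\mathbb E\big[|\eta_I|\mathbf 1\{u_k^+\ne u_k^-\}\big].$$

Each $t_k\in I$ lies in $J-1$ other intervals. If $|\eta_I|\ge1$ and the Gaussians of those intervals sum to less than $1$ in absolute value, then $u_k^+\ne u_k^-$. So the last expectation is at least $c_1/\sqrt J$, for an absolute $c_1>0$.

The trapezoidal rule overestimates the integral of $\chi_I^2$ on each half of $I$, by convexity. Hence $h\sum_k\chi_I(t_k)^2\ge|I|/3$. Summing over $I$ and using $\sum_I|I|=J$ gives the lower bound $c_1\sqrt J/16$. ∎
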